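# The functional singular value decomposition can converge to the wrong surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional singular value decomposition (FSVD) writes a continuous mean surface as a series of products of univariate functions. We ask whether this series has the right sum when it converges at every point, and show that it need not. There is a mean, Hölder continuous of order $1/2$, that equals one on a segment of the diagonal while every term of its FSVD vanishes on the diagonal. For means of order $\alpha\le 1/2$, the largest possible Hausdorff dimension of the set of wrong values is exactly $2-2\alpha$; for smoother means this set is empty. When $\alpha<1/2$, the sum on a set of that dimension can be any function of Baire class one, even if the mean is constant around the set. This follows from a description, exact up to logarithmic factors, of the series that can arise by restricting an FSVD to a subsquare.

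## 1 Introduction

Low-rank expansions are a standard way to summarize functions of two variables, such as mortality rates indexed by age and year (Gervini, 2010; Zhang et al., 2013). The FSVD of Gervini (2010) expands the mean of a bivariate process as
$$\mu(s,t)\sim\sum_{k\ge1}d_k(s,t),\qquad d_k(s,t)=\lambda_k^{1/2}\phi_k(s)\psi_k(t). \tag{1}$$
One motivation for the method is that the *detail functions* $d_k$ retain sharp local features that a global smoother would flatten. This is a statement about values at points, whereas (1) is an identity in $L^2$. Gervini's Theorem 1 connects the two for continuous $\mu$, on the assumption that the series converges absolutely and uniformly.

Suppose that we only know that the series converges at every point. Must its sum be $\mu$? In particular, can every detail function vanish at a point where $\mu$ does not? For an arbitrary orthonormal expansion such behavior is easy to arrange, by choosing basis functions with a common zero. Here the basis is determined by $\mu$ itself. For positive definite $\mu$ the behavior is ruled out by Mercer (1909).

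Earlier work on (1), which goes back to Schmidt (1907), concerns whether the series converges. Uniform convergence holds under Lipschitz-type conditions (Hammerstein, 1923; Townsend and Trefethen, 2015), and almost everywhere convergence under weaker ones (Smithies, 1938). Rademacher (2026) obtains uniformly convergent expansions of indefinite kernels by replacing $L^2$ with a Sobolev space. For convolution kernels, (1) is a Fourier series arranged by decreasing coefficients, and such a series can diverge almost everywhere for a continuous function (Körner, 1999). The closest work is Jeong and Townsend (2024). They give continuous kernels whose expansions diverge at a point, or converge non-uniformly, or converge non-absolutely. We have not found an earlier treatment of the correctness of the sum.

In this paper we show that the sum can be wrong, even when only finitely many terms are nonzero at each point. We also find the exact smoothness at which this begins and the largest dimension of the set on which it happens. The constructions use two borrowed tools. One is Schur's method of making a system orthonormal by extending it to a larger interval (see Kashin and Saakyan, 1989). The other is Spencer's (1985) construction of flat polynomials by discrepancy theory, which we apply through a theorem of Lovett and Meka (2015).

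Section 2 determines the size of the set of wrong values. Section 3 describes the local behavior of the detail functions and the sums they can produce. Section 4 draws a consequence for estimation. All proofs are in the Appendix.

## 2 The sum of the functional singular value decomposition

Affine changes of variable do not affect the question, so we let $s$ and $t$ range over $[0,3]$. We write $Q=[0,1]^2$, $Q_0=[1/4,3/4]^2$ and $(f\otimes g)(s,t)=f(s)g(t)$. For $0<\alpha<1$, $C^\alpha$ is the class of Hölder continuous functions of order $\alpha$, and $C^0$ is the class of continuous functions.

For $\mu\in C^0$, the $\phi_k$ and $\psi_k$ in (1) are orthonormal eigenfunctions of the kernels $\int\mu(s_1,t)\mu(s_2,t)\,dt$ and $\int\mu(s,t_1)\mu(s,t_2)\,ds$. Their common eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$. We always take the continuous versions of the eigenfunctions. Put $\sigma_k=\lambda_k^{1/2}$ and $\mu^{(p)}=\sum_{k\le p}d_k$, and define
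$$W(\mu)=\Big\{(s,t):\ \lim_{p\to\infty}\mu^{(p)}(s,t)\text{ exists and differs from }\mu(s,t)\Big\}.$$
We call $(s,t)$ a *blind point* if $\mu(s,t)\neq0$ and $d_k(s,t)=0$ for all $k$. Blind points belong to $W(\mu)$, and no reordering or reweighting of the terms can correct the value there.

The first theorem limits the size of $W(\mu)$. Its proof uses routine arguments, and its role is to show that the later constructions are best possible.

**Theorem 1.** *Let $\mu$ be continuous.*

*(a) $W(\mu)$ meets every horizontal and every vertical line in a set of length zero.*

*(b) If $\mu\in C^\alpha$ with $0<\alpha\le1/2$, then $W(\mu)$ has Hausdorff dimension at most $2-2\alpha$.*

*(c) If the modulus of continuity of $\mu$ is $o(\delta^{1/2})$, then $\mu^{(p)}\to\mu$ uniformly, so $W(\mu)$ is empty.*

Replacing $o(\delta^{1/2})$ by $O(\delta^{1/2})$ already allows a whole segment of blind points.

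**Theorem 2.** *(a) There are a constant $A>0$ and a function $\mu\in C^{1/2}$ with $\sigma_k=A/k$, such that $\mu=1$ on $Q_0$ and*
$$\phi_k(s)\psi_k(s)=0\qquad\text{for all }k\text{ and all }s.$$
*Its FSVD converges at every point: to $\mu$ off the diagonal, and to zero on it.*

*(b) For each $0<\alpha\le1/2$ there is $\mu\in C^\alpha$ whose FSVD converges at every point and whose blind points form a set of positive $(2-2\alpha)$-dimensional Hausdorff measure.*

Thus, among means in $C^\alpha$ with an everywhere convergent FSVD, the maximal dimension of $W(\mu)$ is exactly $2-2\alpha$ for $0<\alpha\le1/2$. It equals one at $\alpha=1/2$, and for larger $\alpha$ the set disappears. The eigenvalues in Theorem 2 are simple, so the failure does not come from a poor choice of eigenfunctions.

## 3 Local behavior of the detail functions

In Theorem 2(a) the mean is constant around the points of $Q_0$ where its expansion fails. The FSVD therefore has no localization principle. We now ask what does constrain the detail functions on a subsquare.

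Let $\mu\in C^\alpha$, with $0<\alpha<1$, have infinite rank, and let $u_k,v_k$ be the restrictions of $\phi_k,\psi_k$ to $[0,1]$. Then the following conditions hold with $\omega(\delta)=\delta^\alpha$.

1. There is a constant $B$ such that $\|\sum c_ku_k\|$ and $\|\sum c_kv_k\|$ are at most $B\|c\|$ for all $c\in\ell^2$.
2. The curves $x(s)=(\sigma_ku_k(s))_k$ and $y(t)=(\sigma_kv_k(t))_k$ take values in $\ell^2$ and have moduli of continuity $O(\omega(\delta))$.
3. $\sum_{k\ge n}\sigma_k^2=O(\omega(1/n)^2)$.
4. The $L^2(Q)$ sum of $\sum\sigma_ku_k\otimes v_k$ is a function $m\in C^\alpha$.

Conditions 1 and 4 are immediate, and condition 2 follows from (3) below. For condition 3, compare $\mu^{(n)}$, which is the best rank-$n$ approximation, with a step function in $s$. Up to logarithms, there are no other constraints.

**Theorem 3.** *Let $0\le\alpha<1$ and $\omega(\delta)=\delta^\alpha\log^{-8}(e/\delta)$. Suppose that $\sigma_1\ge\sigma_2\ge\dots>0$ and $u_k,v_k\in C[0,1]$ satisfy conditions 1–4. Then there is $\mu\in C^\alpha([0,3]^2)$, equal to $m$ on $Q$, with an FSVD whose singular values are proportional to the $\sigma_k$ and whose detail functions satisfy*
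$$d_k=\sigma_k\,u_k\otimes v_k\quad\text{on }Q.$$
*If $u_k(1)=v_k(1)=0$ for all $k$, we can also arrange that at each point outside $Q$ only finitely many $d_k$ are nonzero and their sum is $\mu$.*

A pointwise limit of continuous functions is said to be of Baire class one. The sum of a convergent FSVD is necessarily of this class. On suitable sets of maximal dimension, nothing more can be said about it.

**Theorem 4.** *For each $0\le\alpha<1/2$ there is a compact set $E\subset Q_0$ of Hausdorff dimension $2-2\alpha$ with the following property. For every real $c$ and every function $F$ of Baire class one on $E$, there is $\mu\in C^\alpha$, with simple eigenvalues and equal to $c$ on $Q_0$, such that*
$$\sum_k d_k=F\ \text{ on }E,\qquad \sum_kd_k=\mu\ \text{ off }E.$$
*If $F=0$, we can arrange that every $d_k$ vanishes on $E$ and that at each point of $[0,3]^2$ only finitely many $d_k$ are nonzero.*

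With $c=1$ and $F=0$, the series converges absolutely everywhere and has the wrong sum on $E$. So uniformity cannot be dropped from the last assertion of Gervini's Theorem 1. With $c=0$ and $F=1$, the expansion displays a feature inside a square on which the mean is identically zero. We do not claim absolute convergence everywhere in the endpoint case $\alpha=1/2$.

## 4 Example: estimating a flat mean

Let $\mu$ be the function of Theorem 2(a). Every combination $\sum_{k\le p}w_k\phi_k\otimes\psi_k$ vanishes on the diagonal. This includes all estimators that only shrink the singular values, and Gervini's individual predictors, when they are computed from the true eigenfunctions. The effect persists when the eigenfunctions are estimated and the order grows with the sample size.

**Theorem 5.** *Let $\mu$ be as in Theorem 2(a), and let $\hat\mu_n$ be continuous estimators with $\|\hat\mu_n-\mu\|_\infty=O_P(r_n)$. Let $\hat\mu_n^{(p)}$ be the FSVD of $\hat\mu_n$ truncated at order $p$. If $p_n\ge 1$ and $p_n^4r_n\to0$, then*
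$$\sup_s|\hat\mu_n^{(p_n)}(s,s)|\to0\quad\text{in probability}.$$

Truncation thus turns a uniformly consistent estimator into one that tends to zero along a segment where the mean is one. The theorem says nothing about faster growth of $p_n$. The example is also deliberately constructed: by Theorem 1(c), the truncation bias vanishes uniformly for any smoother mean. The smoothness is needed on the whole domain, however, and not only near the point of interest.

## A Appendix

We write $\|\cdot\|$ for $L^2$, $\ell^2$ and operator norms, and $C$ for constants that may change between occurrences. For continuous $\mu$,
$$\sigma_k\phi_k(s)=\int\mu(s,t)\psi_k(t)\,dt\quad\text{for every }s. \tag{2}$$
If $f$ is orthogonal to all $\psi_k$, the continuous function $\int\mu(\cdot,t)f(t)\,dt$ vanishes almost everywhere, hence everywhere. Therefore
$$\mu(s,\cdot)=\sum_k\sigma_k\phi_k(s)\psi_k\quad\text{in }L^2,\text{ for every }s. \tag{3}$$
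The same statements hold with the variables exchanged.

We also use the converse fact. If $\{\phi_k\}$ and $\{\psi_k\}$ are orthonormal and the $\sigma_k>0$ are non-increasing and square summable, then $\sum\sigma_k\phi_k\otimes\psi_k$ is an FSVD of its $L^2$ sum.

### A.1 Proof of Theorem 1

Part (a) follows from (3). If $\mu$ has finite rank, (3) and continuity give $\sum d_k=\mu$ everywhere, so assume that the rank is infinite.

For (b), let $R_j$ be $\mu$ minus the terms with $\sigma_k>2^{-j(\alpha+1/2)}$. Let $\mathfrak A_i$ be the averaging operator over the partition of $[0,3]^2$ into $4^i$ equal squares. The kernel $\mathfrak A_jR_j$ has rank at most $2^j$ and operator norm at most $2^{-j(\alpha+1/2)}$. Its $L^2$ norm is therefore at most $2^{-j\alpha}$.

By (3), the sections of $R_j$ are the images of those of $\mu$ under a fixed orthogonal projection. Hence $\|R_j(s,\cdot)-R_j(s',\cdot)\|\le C|s-s'|^\alpha$, and likewise in $t$. It follows that $\|R_j-\mathfrak A_iR_j\|\le C2^{-i\alpha}$.

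Put $G_{jj}=\mathfrak A_jR_j$ and $G_{ji}=(\mathfrak A_i-\mathfrak A_{i-1})R_j$ for $i>j$. Then $\|G_{ji}\|\le C2^{-i\alpha}$, and $R_j=\sum_{i\ge j}G_{ji}$ pointwise by continuity. If $|R_j|>\delta$ at a point, then $|G_{ji}|>\delta/\{2(i-j+1)^2\}$ there for some $i$. For a given $i$, this holds on at most $C\delta^{-2}(i-j+1)^42^{i(2-2\alpha)}$ squares of the $i$th partition.

For $d>2-2\alpha$, the $d$th powers of the diameters of all these squares sum to at most $C\delta^{-2}2^{-j(d-2+2\alpha)}$. This is summable in $j$, so $\limsup_j\{|R_j|>\delta\}$ has zero $d$-dimensional measure. Countably many such sets cover $W(\mu)$.

For (c), let $w$ be the modulus of continuity of $\mu$. Take intervals $I\ni s$ and $J\ni t$ of length $h$, and let a bar denote the average over $I$, $J$ or $I\times J$. By Bessel's inequality, $\sum\bar\phi_k^2$ and $\sum\bar\psi_k^2$ are at most $1/h$. By (3), $\sum\sigma_k^2\{\phi_k(s)-\bar\phi_k\}^2\le Cw(h)^2$, and likewise for $\psi_k(t)$. The Cauchy–Schwarz inequality gives
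$$|\mu^{(p)}(s,t)-\overline{\mu^{(p)}}|\le Cw(h)h^{-1/2}+Cw(h)^2/\sigma_p,\qquad |\bar\mu-\overline{\mu^{(p)}}|\le\sigma_p/h.$$
Also $|\mu(s,t)-\bar\mu|\le Cw(h)$. Taking $h=K\sigma_p$ yields $\limsup_p\|\mu-\mu^{(p)}\|_\infty\le1/K$ for every $K>0$. ∎

### A.2 Proof of Theorem 2

We need a weighted form of Spencer's theorem on flat polynomials.

**Lemma.** *Let $c_{l\nu}\in[-1,1]$ for $N\le l<2N$ and $\nu=1,2,\dots$. There are signs $\epsilon_l$ such that, for all $\nu$,*
$$\sup_x\Big|\sum_l\epsilon_lc_{l\nu}e^{ilx}\Big|\le C\sqrt{N\log(2\nu)},$$
*where $C$ is an absolute constant.*

*Proof.* There are finitely many choices of signs, so it suffices to treat finitely many $\nu$. By Bernstein's inequality, it is enough to bound real and imaginary parts at $16N$ equispaced points. This gives $32N$ linear forms for each $\nu$, with coefficients in $[-1,1]$.

The partial coloring theorem of Lovett and Meka (2015), with its tolerance sent to zero, states the following. Let $z_0\in[-1,1]^n$, $v_q\in\mathbb R^n$ and $b_q\ge0$, with $\sum_q e^{-b_q^2/16}\le n/16$. Then some $z\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle z-z_0,v_q\rangle|\le b_q\|v_q\|$ for all $q$.

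Start at the origin and apply this repeatedly to the $n$ coordinates that are not yet $\pm1$. For the forms of index $\nu$, use $b_q^2=16\log(1024N\nu^2/n)$. After $r$ rounds, $n\le N2^{-r}$. The final value of such a form is thus at most $\sum_{r\ge0}4\{N2^{-r}\log(2^{r+10}\nu^2)\}^{1/2}$ in absolute value, which gives the bound. ∎

**Step 1: a series that omits the diagonal.** Let $\eta$ be smooth, compactly supported in $(0,1)$, and equal to one near $[1/4,3/4]$. Put
$$K(s,t)=\eta(s)\eta(t)(s-t)^{12}/12!,\qquad m=\partial_s^6\partial_t^6K.$$
Then $m$ is smooth, is supported in $Q$, and equals one on $Q_0$.

Take a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}\zeta(\cdot-a)=1$, and let $\zeta_{ja}(s)=\zeta(2^js-a)$. The function $\chi_j=\sum_{|a-b|\le6}\zeta_{ja}\otimes\zeta_{jb}$ equals one if $2^j|s-t|\le4$ and zero if $2^j|s-t|\ge8$. So $\chi_j-\chi_{j+1}=\chi_j(1-\chi_{j+1})$. Off the diagonal of $Q$ we obtain the locally finite sum
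$$1=\sum_{j\ge0}\ \sum_{|a-b|\le6}\ \sum_{|a'-b'|>6}(\zeta_{ja}\zeta_{j+1,a'})\otimes(\zeta_{jb}\zeta_{j+1,b'}).$$

Multiply by $K$ and expand $(s-t)^{12}=2^{-12j}\{(2^js-a)+(a-2^jt)\}^{12}$ by the binomial theorem. Then apply $\partial_s^6\partial_t^6$, assigning a factor $2^{-6j}$ to each variable. This expresses $m$, off the diagonal, as a locally finite sum of products $f\otimes g$. Each product has a type $(j,a)$ with $0\le a\le2^j$, and the number of products of each type is bounded. For type $(j,a)$:

- $f$ and $g$ have disjoint supports, contained in $(0,1)$ and within distance $7\cdot2^{-j}$ of $a2^{-j}$;
- their derivatives of order $n\le6$ are bounded by $C2^{jn}$;
- being sixth derivatives, both are orthogonal to polynomials of degree at most five.

For a large enough integer $D$, we can give the products distinct indices $k$ so that type $(j,a)$ has $D2^j\le k<D2^{j+1}$ and $|k-D(2^j+a)|\le D$. Set $f_k=g_k=0$ for unused $k\ge1$. Define
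$$\sigma_k=A/k,\qquad u_k=\sigma_k^{-1/2}f_k,\qquad v_k=\sigma_k^{-1/2}g_k.$$

**Step 2: the Gram matrices.** Let $G_1$ and $G_2$ be the Gram matrices of $\{u_k\}$ and $\{v_k\}$. Suppose that $k$ has type $(j,a)$ and $l$ has type $(j+n,\tilde a)$, with $n\ge0$. Taylor's formula and the vanishing moments give $|\langle f_k,f_l\rangle|\le C2^{-6n}2^{-j-n}$, and likewise for $g$. Together with the location of the supports, this shows that
$$|G_i(k,l)|\le CA^{-1}2^{-13n/2},\qquad G_i(k,l)=0\ \text{ unless }\ |l-2^nk|\le C2^n, \tag{4}$$
with $C$ independent of $A$.

Let $\Gamma$ be the group of increasing affine maps generated by $x\mapsto2x$ and $x\mapsto x+1$, and let $|\gamma|$ denote word length. By induction on the length,
$$\max(1,|\gamma(x)|)\le2^{|\gamma|}\max(1,|x|). \tag{5}$$
Call $X$ a *$\gamma$-matrix* if its entries lie in $[-1,1]$ and $X(k,l)=0$ unless $l=\gamma(k)$. Define
$$\|X\|_*=\inf\sum_\gamma c(\gamma)4^{|\gamma|},$$
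where the infimum is over representations $X=\sum c(\gamma)X_\gamma$ with $c(\gamma)\ge0$ and $X_\gamma$ a $\gamma$-matrix.

A $\gamma$-matrix has operator norm at most one. Convex combinations of $\gamma$-matrices are $\gamma$-matrices, and the product of a $\gamma$-matrix and a $\gamma'$-matrix is a $\gamma'\gamma$-matrix. So $\|\cdot\|_*$ dominates the operator norm, is countably subadditive, and is submultiplicative.

A map $x\mapsto2^nx+r$ with integer $|r|\le C2^n$ has length at most $2n+C$, as the binary expansion of $r$ shows. There are $O(2^n)$ such maps, and their inverses account for the transposed entries. By (4),
$$\|G_i\|_*\le CA^{-1}\sum_{n\ge0}2^n\,4^{2n}\,2^{-13n/2}\le CA^{-1}.$$
Fix $A$ so that this is at most $1/2$. The binomial series then gives
$$S_i:=(I-G_i)^{1/2}=\sum_\gamma c_i(\gamma)S_{i\gamma},\qquad\sum_\gamma c_i(\gamma)4^{|\gamma|}<\infty, \tag{6}$$
where $S_{i\gamma}$ is a $\gamma$-matrix.

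**Step 3: the eigenfunctions.** Let $\xi_l(s)=\sqrt2\sin(\pi ls)1_{[1,2]}(s)$ and $\xi'_l(t)=\sqrt2\sin(\pi lt)1_{[2,3]}(t)$. With signs $\epsilon_l$ to be chosen, put
$$a_k=\sum_lS_1(k,l)\epsilon_l\xi_l,\qquad b_k=\sum_lS_2(k,l)\xi'_l,\qquad\phi_k=u_k+a_k,\qquad\psi_k=v_k+b_k.$$
These functions are continuous by (6). Both systems are orthonormal because $G_i+S_i^2=I$. The supports show that $\phi_k\psi_k\equiv0$.

We claim that, for suitable signs, each of the series
$$\sum_k\sigma_ku_k\otimes b_k,\qquad\sum_k\sigma_ka_k\otimes v_k,\qquad\sum_k\sigma_ka_k\otimes b_k \tag{7}$$
converges uniformly to a function in $C^{1/2}$.

Replace $S_1$ and $S_2$ by $S_{1\gamma_1}$ and $S_{2\gamma_2}$, and let $n=|\gamma_1|+|\gamma_2|$. By (6) and dominated convergence, it suffices to show that the resulting series converge uniformly, with partial sums and $C^{1/2}$ norms of the limits bounded by $C4^n$.

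We use one elementary fact. Suppose that $F_j$ is bounded by $M2^{-j/2}$ and has Lipschitz constant at most $M\Lambda2^{j/2}$, with $\Lambda\ge1$. Then
$$\Big\|\sum_jF_j\Big\|_{C^{1/2}}\le CM\Lambda^{1/2}, \tag{8}$$
because $\sum_j\min(2^{-j/2},\Lambda\delta2^{j/2})\le C(\Lambda\delta)^{1/2}$.

In the first two series, group the terms with $D2^j\le k<D2^{j+1}$. At each point a bounded number of them are nonzero. Each is bounded by $C2^{-j/2}$ and, by (5), has Lipschitz constant at most $C2^n2^{j/2}$. This gives absolute and uniform convergence, and (8) gives the required norm bound.

In the third series, substitute $l=\gamma_1(k)$, which preserves the order of the terms. Write $\gamma_2\gamma_1^{-1}(l)=\beta l+r$, so that $\beta,|r|\le2^n$. On $[1,2]\times[2,3]$ the series becomes
$$\sum_l2\epsilon_lc_l\sin(\pi ls)\sin\{\pi(\beta l+r)t\},\qquad |c_l|\le A2^n/l,$$
where the bound on $c_l$ comes from (5). Every term vanishes on the boundary of this rectangle and outside it. With $P_j(x)=\sum_{2^j\le l<2^{j+1}}\epsilon_lc_le^{ilx}$, the $j$th dyadic block of the series equals
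$$\operatorname{Re}\big\{e^{-i\pi rt}P_j(\pi s-\pi\beta t)-e^{i\pi rt}P_j(\pi s+\pi\beta t)\big\}.$$

Enumerate the pairs $(\gamma_1,\gamma_2)$ by increasing $n$. The position $\nu$ of a pair then satisfies $\log(2\nu)\le C(1+n)$. Applying the Lemma once for each $j$, we obtain signs such that, for all pairs simultaneously,
$$\|P_j\|_\infty\le C2^n\sqrt{1+n}\;2^{-j/2}.$$
By Bernstein's inequality, the block has Lipschitz constant at most $C2^{n+j}\|P_j\|_\infty$. So (8) bounds the $C^{1/2}$ norm of the sum by $C2^{3n/2}\sqrt{1+n}\le C4^n$. The Lebesgue constants bound the partial sums of $P_j$ by $C(j+1)\|P_j\|_\infty$. This gives uniform convergence and the bound on the partial sums, and proves the claim.

Let $\mu$ be $m$ plus the three sums in (7). Then $\mu\in C^{1/2}$, and $\mu=m$ on $Q$. The series $\sum\sigma_k\phi_k\otimes\psi_k$ converges to $\mu$ off the diagonal and to zero on it. Its $L^2$ sum is therefore $\mu$, so it is the FSVD of $\mu$. This proves (a).

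**Step 4: other exponents.** Let $n_j=\lfloor2\alpha j\rfloor$, and call the triadic subintervals of $[0,3]$ of length $3^{1-j}$ intervals of level $j$. We define continuous maps $T_j$ of $[0,3]$ that send each interval of level $j$ affinely onto one of level $n_j$.

Let $T_0$ be the identity. If $n_{j+1}=n_j+1$, put $T_{j+1}=T_j$. Otherwise replace each affine piece by a zigzag of three pieces, with the same endpoint values, each piece covering the whole range of the original.

Every $T_j$ preserves Lebesgue measure, and later steps do not change the image of an interval of level $j$. So $T_j$ converges uniformly to a measure-preserving map $T$, which is Hölder continuous of order $2\alpha$. With $\mu$ as in (a), the function $\mu(T(s),T(t))$ belongs to $C^\alpha$ and has eigenfunctions $\phi_k\circ T$ and $\psi_k\circ T$. Its FSVD converges everywhere. Every point with $T(s)=T(t)\in[1/3,2/3]$ is blind.

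Call a square $I\times J$ of level $j$ *matched* if $T(I)=T(J)$. It contains three matched squares of the next level if $n_{j+1}>n_j$, and nine otherwise. Start from a matched square with $T(I)=[1/3,2/3]$, and divide a unit mass equally among matched subsquares at each step. A square of level $j$ receives mass at most $C3^{n_j-2j}\le C3^{-j(2-2\alpha)}$. The limiting measure is carried by blind points, so the mass distribution principle proves (b). ∎

### A.3 Proof of Theorem 3

**Step 1: normalization.** Extend $u_k$ by $u_k(s)=(2-s)u_k(2-s)$ on $[1,2]$ and by zero on $[2,3]$. Do the same for $v_k$, and for $m$ in each variable. Conditions 1–4 are preserved.

If all $u_k(1)=v_k(1)=0$, extend by zero instead. The extension of $m$ is again in $C^\alpha$. Indeed, $m(s,\cdot)=\sum\sigma_ku_k(s)v_k$ in $L^2$ for every $s$, by continuity of both sides. So $m(1,\cdot)=0$, and similarly $m(\cdot,1)=0$.

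Divide $u_k$ and $v_k$ by a large constant and multiply $\sigma_k$ by its square. The Gram matrices $G_1,G_2$ then have norm at most $1/2$, and $S_i=(I-G_i)^{1/2}$ are invertible contractions on $\ell^2$. Let $\Sigma=\operatorname{diag}(\sigma_k)$, let $\mathbf e_k$ be the unit vectors, and put $\omega_j=2^{-j\alpha}j^{-8}$.

**Step 2: adapted bases.** The set $\mathcal D$ of vectors $z$ such that $S_2z$ has finite support is a dense subspace of $\ell^2$. For each $j\ge1$, approximate within $\omega_j$, by elements of $\mathcal D$, the vectors
$$S_2x(a2^{-j})\quad(0\le a\le2^{j+1}),\qquad S_2\mathbf e_k\quad(k\le2^j).$$
Let $\mathcal H_j$ be the span of all approximants chosen up to stage $j$, and let $\mathcal H_0=\{0\}$. Then $\dim\mathcal H_j\le C2^j$, and the union of these spaces is dense.

Let $\{q_{jn}\}_n$ be an orthonormal basis of $\mathcal H_j\ominus\mathcal H_{j-1}$, and let $\Pi_j$ be the projection onto that space. Conditions 2 and 3 give
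$$\sup_s\|\Pi_jS_2x(s)\|\le C\omega_j,\qquad\|\Pi_jS_2\Sigma\|_{HS}\le C\omega_j, \tag{9}$$
where $HS$ denotes the Hilbert–Schmidt norm. Construct a basis $\{p_{jn}\}$ in the same way from $S_1$ and $y$.

Let $\xi_{jn}$ be the $n$th normalized Dirichlet sine function on $J_j=[2+1/(j+1),\,2+1/j]$, extended by zero. For $n\le C2^j$ and $|t-t'|\le2^{-i}$,
$$|\xi_{jn}|\le Cj,\qquad|\xi_{jn}(t)-\xi_{jn}(t')|\le C\kappa_j,\qquad\kappa_j=j\min(1,j^22^{j-i}). \tag{10}$$
With independent random signs $\epsilon_{jn},\epsilon'_{jn}$, define
$$\phi_k=u_k+\sum_{j,n}\epsilon_{jn}\langle S_1\mathbf e_k,p_{jn}\rangle\xi_{jn},\qquad\psi_k=v_k+\sum_{j,n}\epsilon'_{jn}\langle S_2\mathbf e_k,q_{jn}\rangle\xi_{jn}.$$
Both systems are orthonormal for every choice of signs. In $L^2$ we have $\sum\sigma_k\phi_k\otimes\psi_k=m+Z$, where
$$\begin{aligned}Z(s,t)={}&\sum\epsilon'_{jn}\langle S_2x(s),q_{jn}\rangle\xi_{jn}(t)+\sum\epsilon_{jn}\langle S_1y(t),p_{jn}\rangle\xi_{jn}(s)\\&+\sum\epsilon_{jn}\epsilon'_{j'n'}\langle p_{jn},S_1\Sigma S_2q_{j'n'}\rangle\xi_{jn}(s)\xi_{j'n'}(t).\end{aligned}$$

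**Step 3: regularity.** By (9) and its analogue for $S_1$, the $(j,j')$ block of coefficients in the last sum has Euclidean norm at most $C\min(\omega_j,\omega_{j'})$. With (9) and (10), this shows that the three sums converge in mean square, uniformly in $(s,t)$.

Now change one argument by at most $2^{-i}$, where $i\ge1$. By condition 2, (9) and (10), the root mean square increment of $Z$ is at most
$$C\sum_jj\min(\omega_i,\omega_j)+C\sum_j\kappa_j\omega_j+C\sum_{j,j'}\kappa_j\,j'\min(\omega_j,\omega_{j'}).$$
The first sum is $O(i^2\omega_i)$. The other two are $O(\sum_j\kappa_jj^2\omega_j)=O(i^5\omega_i)$, since $\alpha<1$. So the increment has root mean square at most $C2^{-i\alpha}i^{-3}$.

Bonami's inequality states that a polynomial $X$ of degree at most two in independent signs satisfies $(\mathrm E|X|^q)^{1/q}\le(q-1)(\mathrm EX^2)^{1/2}$ for $q\ge2$ (O'Donnell, 2014, ch. 9). Let $K_i$ be the largest absolute increment of $Z$ between neighbors of the grid of mesh $2^{-i}$. There are $O(4^i)$ such increments, so taking $q=i+1$ gives $\mathrm EK_i\le C2^{-i\alpha}i^{-2}$.

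Hence $\sum2^{i\alpha}K_i<\infty$ almost surely. The usual dyadic chaining argument provides a modification of $Z$ with paths in $C^\alpha$. By uniform mean square convergence and Fubini's theorem, it almost surely represents the $L^2$ sum. Fix such a choice of signs and put $\mu=m+Z$.

**Step 4: pointwise values.** The continuous version of $\phi_k$, given by (2), agrees with the displayed formula on $[0,2]$ and on each $J_j$, because that formula is continuous on each of these intervals. The same holds for $\psi_k$. So $d_k=\sigma_ku_k\otimes v_k$ on $Q$, and $\mu=m$ there.

For fixed $j$, the coefficient $\langle S_1\mathbf e_k,p_{jn}\rangle=\langle\mathbf e_k,S_1p_{jn}\rangle$ vanishes for all $n$ once $k$ is large. If we extended by zero in Step 1, it follows that for each $s>1$ only finitely many $\phi_k(s)$ are nonzero. For such $s$, (3) is a finite sum of continuous functions, so it holds at every $t$. The case $t>1$ is symmetric. ∎

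### A.4 Proof of Theorem 4

**Step 1: the set.** The interval of level zero is $[1/4,3/4]$. Divide each interval of level $j-1$ into $2^j$ equal cells, and take their closed middle halves as the intervals of level $j$. There are $N_j=2^{j(j+1)/2}$ of these. They have length $\ell_j=2^{-j-1}/N_j$ and are separated by at least $\ell_j$. Each is labeled by digits $(a_1,\dots,a_j)$ with $1\le a_i\le2^i$.

Let $w_j=2^{\max(0,\lfloor(1-2\alpha)j\rfloor-20)}$. Let $H_j$ be the $2^j\times2^j$ block diagonal matrix whose blocks are Sylvester–Hadamard matrices of order $w_j$. Then $\|H_j\|=w_j^{1/2}$, and the number of entries of $H_j$ equal to $+1$ lies between $2^{j-1}w_j$ and $2^jw_j$.

Call a square $I\times J$ of level $j$ *admissible* if the digits $(a_i)$ of $I$ and $(b_i)$ of $J$ satisfy $H_i(a_i,b_i)=1$ for all $i\le j$. Let $E$ be the set of points that lie in an admissible square of every level. It is compact and has area zero.

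The number $M_j$ of admissible squares satisfies $\log_2M_j=(1-\alpha)j^2+O(j)$, while $\log_2(1/\ell_j)=j^2/2+O(j)$. So $\dim E\le2-2\alpha$. For the reverse inequality, give each admissible square of level $j$ mass $1/M_j$. A set with diameter in $[\ell_{j+1},\ell_j)$ meets at most one of them. Since $1/M_j\le C\ell_{j+1}^d$ for each $d<2-2\alpha$, the mass distribution principle applies.

**Step 2: the series.** Put $i_j=\lfloor\sqrt j\rfloor$. Choose functions $F_j\to F$ pointwise on $E$ such that $F_0=0$, $|F_j|\le j$, and $F_j$ is constant on the part of $E$ in each admissible square of level $i_j$. To obtain them, approximate a defining sequence of continuous functions by step functions, and repeat each term long enough. If $F=0$, take all $F_j=0$.

Let $B_j$ be the matrix indexed by intervals of level $i_j$ whose entry is the value of $F_j-c$ on admissible squares and zero on the others. Define the Kronecker product
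$$A_j=B_j\otimes H_{i_j+1}\otimes\dots\otimes H_j.$$
Since $N_{i_j}\le2^j$, we have $\|B_j\|\le C4^j$. Therefore
$$\|A_j\|\le C4^j\prod_{i\le j}w_i^{1/2}\le C2^{-8j}N_j^{1/2-\alpha}. \tag{11}$$

For an interval $I$ of level $j$, let $\theta_I$ be the trapezoid that equals one on $I$ and is supported on the concentric interval of twice the length. Put
$$r_I=\sum_JA_j(I,J)\theta_J,\qquad R_j=\sum_I\theta_I\otimes r_I,\qquad\theta_I^0=\theta_I-\sum_{I'\text{ child of }I}\theta_{I'}.$$
Then $R_j=F_j-c$ on $E$, and $R_0=-c\,\theta\otimes\theta$, where $\theta$ is the trapezoid of level zero. For $j\ge1$,
$$R_j-R_{j-1}=\sum_I\Big\{\theta_I^0\otimes(-r_I)+\sum_{I'\text{ child of }I}\theta_{I'}\otimes(r_{I'}-r_I)\Big\}, \tag{12}$$
where $I$ ranges over level $j-1$. Call the products in (12) *generation $j$*, and list all products as $f_k\otimes g_k$, generation by generation. All factors vanish at $1$.

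At a point of $E$, every $\theta_I^0$ vanishes, and exactly one $\theta_{I'}$ of each level is nonzero. The corresponding term equals $F_j-F_{j-1}$. So $\sum f_k\otimes g_k=F$ on $E$, and every term vanishes there if $F=0$.

For $j\ge3$, the terms of generation $j$, and $R_j$ itself, vanish outside the admissible squares of level $i_{j-1}$. At a point outside $E$ the series therefore terminates, and its sum is $m=c\,\theta\otimes\theta$.

**Step 3: the conditions of Theorem 3.** Put $\beta_j=2^{-7j}N_j^{-\alpha}$. The trapezoids of level $j$ have non-overlapping supports and norms at most $N_j^{-1/2}$. Each parent row $r_I$ occurs $2^j+1$ times in (12), and $N_{j-1}=2^{-j}N_j$. With sums restricted to generation $j$, (11) gives, for any coefficients $z_k$,
$$\Big\|\sum z_kf_k\Big\|\le C2^{j/2}N_j^{-1/2}\|z\|,\qquad\Big\|\sum z_kg_k\Big\|\le C\beta_j\|z\|,$$
$$\Big\{\sum f_k(s)^2\Big\}^{1/2}\le C,\qquad\Big\{\sum g_k(t)^2\Big\}^{1/2}\le C\beta_jN_j^{1/2}.$$
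The last two bounds also hold for the derivatives, with an extra factor $1/\ell_j$.

Let $\rho_j=4^j\beta_j$. Choose strictly decreasing $\sigma_k$, with $1<\sigma_kN_j^{1/2}/\rho_j\le2$ in generation $j$, and set
$$u_k=2^{-j}N_j^{1/2}f_k,\qquad v_k=2^jN_j^{-1/2}\sigma_k^{-1}g_k.$$
Then $\sigma_ku_k\otimes v_k=f_k\otimes g_k$. Generation $j$ contributes at most $C2^{-j/2}$ to the constant in condition 1, so that condition holds.

The parts of $x$ and $y$ in generation $j$ have norms at most $C\rho_j$ and Lipschitz constants at most $C\rho_j/\ell_j$. Moreover $\rho_j=2^{-5j}N_j^{-\alpha}\le C2^{-j}\omega(\ell_j)$. Since $\omega(\ell)\min(1,\delta/\ell)\le C\omega(\delta)$, summing over $j$ proves condition 2.

The sum of $\sigma_k^2$ over generation $j$ is at most $C\rho_j^2$, and the indices in that generation are at most $4N_j\le1/\ell_j$. This proves condition 3.

Condition 4 holds because the series converges almost everywhere to the Lipschitz function $m$, which is therefore its $L^2$ sum. Theorem 3, including its last assertion, now gives the required $\mu$. ∎

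### A.5 Proof of Theorem 5

Let $\Delta=\|\hat\mu_n-\mu\|_\infty$. The integral operators with kernels $\hat\mu_n$ and $\mu$ differ in norm by at most $3\Delta$. The singular value $\sigma_k=A/k$ is separated from the others by at least $A/\{k(k+1)\}$.

Suppose that $\Delta p^2$ is smaller than a suitable constant, and let $k\le p$. Weyl's inequality gives $|\hat\sigma_k-\sigma_k|\le3\Delta$, so $1/\hat\sigma_k\le Ck$. The theorem of Davis and Kahan (1970) bounds the change in a unit eigenvector by a constant times the norm of the perturbation divided by the spectral gap. Applied to the self-adjoint dilations of the two operators, it gives, after a common change of sign,
$$\|\hat\phi_k-\phi_k\|+\|\hat\psi_k-\psi_k\|\le C\Delta k^2.$$

By (2), the functions $\hat\sigma_k\hat\phi_k$ and $\hat\sigma_k\hat\psi_k$ are uniformly bounded. They also lie within $C\Delta k^2$ of $\sigma_k\phi_k$ and $\sigma_k\psi_k$ in the supremum norm. Since $\phi_k\psi_k\equiv0$,
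$$|\hat\sigma_k\hat\phi_k(s)\hat\psi_k(s)|\le C\Delta k^2/\hat\sigma_k\le C\Delta k^3.$$
Summing over $k\le p$ gives $\sup_s|\hat\mu_n^{(p)}(s,s)|\le C\Delta p^4$. For $p=p_n$, the condition on $\Delta p^2$ holds with probability tending to one, and $\Delta p_n^4\to0$ in probability. ∎
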